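# A Short Proof That Linearly Covering Programs Are Inferable from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short and self-contained proof of a theorem of Arimura and Shinohara. It states that, for all fixed $k,m>0$, linearly covering Prolog programs with at most $m$ clauses of body-length at most $k$ are inferable from positive data, even if only one predicate is observed. The key step is one application of the pigeonhole principle: among $m+1$ disjoint ranges of sizes, some range contains no clause of the program. The inference machine is explicit. The proof uses no SLD-resolution, no bounded finite thickness, no finite elasticity, and no earlier theorem on inductive inference.

## 1. Introduction

In this paper, we consider the identification of a Prolog program from a list of the ground atoms that it proves. No false atom is ever shown, and the list may be confined to one target predicate. For instance, the examples may describe only the predicate cat of the program

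$$
\begin{aligned}
&\text{app}([\,],y;\,y)\leftarrow\\
&\text{app}([x|u],y;\,[x|z])\leftarrow \text{app}(u,y;\,z)\\
&\text{cat}(u,v,w;\,z)\leftarrow \text{app}(u,v;\,y),\ \text{app}(y,w;\,z),
\end{aligned}
$$

where inputs stand to the left of the semicolon and outputs to the right. The learner then sees neither the auxiliary predicate app nor the intermediate value $y$ in the last clause.

Gold [Gol67] introduced identification in the limit and found that positive data do not suffice for the regular languages. Shinohara [Shi91] proved that they do suffice for formal systems with a bounded number of expressions, under a condition called *bounded finite thickness*. Arimura and Shinohara [AS93] applied this result to *linearly covering programs*, a class that admits intermediate values such as $y$. Krishna Rao [Kri00], also starting from Shinohara's theorem, treated wider classes. Martin and Sharma [MS99] gave a framework in which local variables are controlled without modes, and Jain and Sharma [JS02] studied the number of mind changes.

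The proof in [AS93] rests on a chain of earlier results. Bounded finite thickness implies *finite elasticity*, by an induction on the number of clauses that works with infinite sequences of programs and examples [Shi91]. Finite elasticity implies that finite tell-tale sets can be enumerated effectively [Wri89, MSW91]. Such an enumeration yields an inference machine [Ang80]. In addition, two theorems of [Ari93] are used to decide whether a program is linearly covering and to bound the length of SLD-refutations.

We replace the chain by one pigeonhole argument (Lemma 4.1) and a direct check of one machine (Theorem 4.2). The two theorems of [Ari93] are not needed.

Several ingredients are known. The size bounds of Section 3 are due to [AS93]; we prove them with proof trees instead of refutations. The idea of combining monotonicity with a bound on the number of clauses is Shinohara's, and the statement of Lemma 4.1 can also be deduced from finite elasticity. The lemma provides *characteristic samples* in the sense of Angluin [Ang82], which are known to suffice for inference [Kob96] (see also the survey [LZZ07]). Preferring a smallest consistent hypothesis is a familiar strategy. Iterating a function until an empty interval appears is a standard device, used for example in the gap theorem [Bor72]. Our contribution is the use of this device in place of the elasticity argument, and the short complete proof that results.

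Section 2 fixes the notation. Section 3 shows that small atoms are proved by small clauses. Section 4 proves the theorem, and Section 5 reviews where its hypotheses are used.

## 2. Preliminaries

We fix a finite set $\Pi$ of predicate symbols, a finite set $\Sigma$ of function symbols, and a countably infinite set $X$ of variables. As usual, $\Sigma$ contains a constant. The argument places of each predicate are divided into input and output places. An atom is written $p(\mathbf s;\mathbf t)$, where $\mathbf s$ and $\mathbf t$ are the sequences of its input and output terms.

A *goal* is a finite multiset of atoms. A *clause* has the form $A\leftarrow G$ with an atom $A$ and a goal $G$, and its *body-length* is the number of atoms in $G$. A *program* is a finite set of clauses.

A *proof tree* of a ground atom $a$ from a program $P$ is a finite tree of ground atoms with root $a$, in which each node and its children are the head and body of a ground instance of a clause of $P$. The *least Herbrand model* $M(P)$ is the set of ground atoms that have a proof tree from $P$. This is the standard inductive description of the model [EK76]. Clearly $P\subseteq P'$ implies $M(P)\subseteq M(P')$.

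For a set $O\subseteq\Pi$ of *observed predicates*, $M_O(P)$ denotes the set of atoms of $M(P)$ whose predicate is in $O$.

The *size* $|\mathbf t|$ of a term or a sequence of terms counts all occurrences of variables and function symbols in it.

**Definition.** For $A=p(\mathbf s;\mathbf t)$, let $\operatorname{in}(A)=|\mathbf s|$ and $\operatorname{out}(A)=|\mathbf t|$. The *rank* of $A$ is the larger of these two numbers. The *rank* of a clause is the largest rank of its atoms, the head included. For a set $Z$ of atoms or clauses, $Z^{\le n}$ is the set of its members of rank at most $n$.

A substitution never lowers a rank. There are finitely many ground atoms of rank at most $n$. Up to renaming of variables, there are also finitely many clauses of rank at most $n$ and body-length at most $k$. Indeed, such a clause has at most $k+1$ atoms and at most $2n(k+1)$ occurrences of variables and function symbols.

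**Definition.** A *positive presentation* of a set $R$ is an infinite sequence $w_1,w_2,\dots$ whose set of members is $R$. An *inference machine* is an algorithm that, at each stage $t$, reads $w_1,\dots,w_t$ and outputs a program.

For a class $\mathcal P$ of programs, the class $\{M_O(P)\mid P\in\mathcal P\}$ is *inferable from positive data* if some inference machine has the following property. On every positive presentation of every member $R$ of the class, its outputs are eventually equal to one program $P\in\mathcal P$ with $M_O(P)=R$.

## 3. Linearly Covering Programs

In this section, we recall the class defined in [AS93] and bound the atoms in its proof trees.

Let $\mathbf 1$ be a new symbol, and let $\mathbf x,\mathbf y,\mathbf z$ range over finite multisets of elements of $X\cup\{\mathbf 1\}$. The sum of multisets adds multiplicities, and $\mathbf x\supseteq\mathbf y$ means that every element occurs in $\mathbf x$ at least as often as in $\mathbf y$. For a sequence $\mathbf t$ of terms, the multiset $[\mathbf t]$ contains each variable as often as $\mathbf t$ does, and one copy of $\mathbf 1$ for each occurrence of a function symbol in $\mathbf t$.

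**Definition.** *Blocks* are the triples generated by the following rules.

- *Empty:* $(\emptyset,\mathbf x,\mathbf y)$ is a block whenever $\mathbf x\supseteq\mathbf y$.
- *Atomic:* $(\{p(\mathbf s;\mathbf t)\},[\mathbf s],[\mathbf t])$ is a block.
- *Parallel:* blocks $(G_1,\mathbf x_1,\mathbf y_1)$ and $(G_2,\mathbf x_2,\mathbf y_2)$ give the block $(G_1+G_2,\ \mathbf x_1+\mathbf x_2,\ \mathbf y_1+\mathbf y_2)$.
- *Series:* blocks $(G_1,\mathbf x,\mathbf y)$ and $(G_2,\mathbf y,\mathbf z)$ give the block $(G_1+G_2,\ \mathbf x,\ \mathbf z)$.

We call a program *linearly covering* when $(G,[\mathbf s],[\mathbf t])$ is a block for each of its clauses $p(\mathbf s;\mathbf t)\leftarrow G$.

**Example.** The program in Section 1 is linearly covering. For its last clause, put the atomic block of $\text{app}(u,v;y)$ in parallel with $(\emptyset,\{w\},\{w\})$. Then put the result in series with the atomic block of $\text{app}(y,w;z)$.

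Let $\theta$ assign a ground term to every variable. Give weight $1$ to the symbol $\mathbf 1$ and weight $|v\theta|$ to each variable $v$. Let $|\mathbf x|_\theta$ be the total weight of $\mathbf x$, counted with multiplicity. Then $|[\mathbf t]|_\theta=|\mathbf t\theta|$.

**Lemma 3.1.** Let $(G,\mathbf x,\mathbf y)$ be a block such that $\operatorname{out}(A\theta)\le\operatorname{in}(A\theta)$ for all $A\in G$. Then $|\mathbf y|_\theta\le|\mathbf x|_\theta$, and $\operatorname{in}(A\theta)\le|\mathbf x|_\theta$ for all $A\in G$.

**Proof.** We use induction on the block, with the notation of the four rules. For an empty block the claim follows from $\mathbf x\supseteq\mathbf y$. For an atomic block, the first inequality is the hypothesis and the second is an equality.

For a parallel block, add the inequalities $|\mathbf y_i|_\theta\le|\mathbf x_i|_\theta$ for $i=1,2$. Each $A\in G_i$ satisfies $\operatorname{in}(A\theta)\le|\mathbf x_i|_\theta\le|\mathbf x_1+\mathbf x_2|_\theta$.

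For a series block, $|\mathbf z|_\theta\le|\mathbf y|_\theta\le|\mathbf x|_\theta$. The number $\operatorname{in}(A\theta)$ is at most $|\mathbf x|_\theta$ for $A\in G_1$, and at most $|\mathbf y|_\theta\le|\mathbf x|_\theta$ for $A\in G_2$. ∎

**Lemma 3.2.** In a proof tree of $a$ from a linearly covering program, every node $b$ satisfies $\operatorname{out}(b)\le\operatorname{in}(b)\le\operatorname{in}(a)$.

**Proof.** We use induction on the tree. The root and its children form an instance $(p(\mathbf s;\mathbf t)\leftarrow G)\theta$ of a clause. By induction, each child $c$ satisfies $\operatorname{out}(c)\le\operatorname{in}(c)$. So Lemma 3.1 applies to $(G,[\mathbf s],[\mathbf t])$. It gives $\operatorname{out}(a)\le\operatorname{in}(a)$, and $\operatorname{in}(c)\le\operatorname{in}(a)$ for each child $c$. A node $b$ other than the root lies in the subtree of some child $c$, so by induction $\operatorname{out}(b)\le\operatorname{in}(b)\le\operatorname{in}(c)\le\operatorname{in}(a)$. ∎

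**Lemma 3.3.** For every linearly covering program $P$ and every $n\ge0$,

1. $M(P)^{\le n}\subseteq M(P^{\le n})$, and
2. the finite set $M(P)^{\le n}$ can be computed from $P$ and $n$.

**Proof.** Let $Q$ consist of those ground instances of clauses of $P$ whose rank, after instantiation, is at most $n$. By Lemma 3.2, no node of a proof tree has larger rank than the root. Hence $M(P)^{\le n}=M(Q)$. Each clause of $Q$ is an instance of a clause of $P^{\le n}$, which proves (1).

The set $Q$ is finite and can be listed, because only terms of size at most $n$ can be substituted for its variables. To compute $M(Q)$, start with the empty set and keep adding the heads of clauses of $Q$ whose body atoms are all present, until nothing changes. This proves (2). ∎

## 4. Main result

In this section, we fix $k,m>0$. Let $\mathcal P$ be the class of linearly covering programs with at most $m$ clauses, each of body-length at most $k$. We first show that a program in $\mathcal P$ that proves the small members of a set must prove all of its members.

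**Lemma 4.1.** For every set $R$ of ground atoms, there is a number $N$ such that, for all $P\in\mathcal P$,

$$R^{\le N}\subseteq M(P)\quad\text{implies}\quad R\subseteq M(P).$$

**Proof.** Fix $n$. Up to renaming, there are finitely many clauses of rank at most $n$ and body-length at most $k$. So there are finitely many models $M(P^{\le n})$ with $P\in\mathcal P$. For each of these models that does not include $R$, choose an atom of $R$ missing from it. Let $f(n)>n$ be an upper bound on the ranks of the chosen atoms. Then, for all $P\in\mathcal P$,

$$R^{\le f(n)}\subseteq M(P^{\le n})\quad\text{implies}\quad R\subseteq M(P^{\le n}).\tag{4.1}$$

Put $n_0=0$, $n_{i+1}=f(n_i)$ and $N=n_{m+1}$.

Let $P\in\mathcal P$ satisfy $R^{\le N}\subseteq M(P)$. Since $P$ has at most $m$ clauses, one of the $m+1$ disjoint intervals $(n_i,n_{i+1}]$, $0\le i\le m$, contains the rank of no clause of $P$. For this $i$ we have $P^{\le n_{i+1}}=P^{\le n_i}$, and Lemma 3.3 (1) gives

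$$R^{\le n_{i+1}}\subseteq M(P)^{\le n_{i+1}}\subseteq M(P^{\le n_{i+1}})=M(P^{\le n_i}).$$

By (4.1), $R\subseteq M(P^{\le n_i})\subseteq M(P)$. ∎

The main theorem now follows. The case $O=\Pi$ is Theorem 4.7 of [AS93], on least Herbrand models. The case $O=\{p\}$ is Theorem 4.8 of [AS93], in which no example of an auxiliary predicate is given.

**Theorem 4.2.** For all $k,m>0$ and every $O\subseteq\Pi$, the class $\{M_O(P)\mid P\in\mathcal P\}$ is inferable from positive data.

**Proof.** Blocks are generated by four effective rules, so $\mathcal P$ has a recursive enumeration $P_1,P_2,\dots$, possibly with repetitions. Put $R_i=M_O(P_i)$. By Lemma 3.3 (2), the finite set $R_i^{\le n}$ can be computed from $i$ and $n$. In particular, membership in $R_i$ is decidable uniformly in $i$. So the following rule defines an inference machine.

> At stage $t$, call an index $i\le t$ a *candidate* if $w_1,\dots,w_t\in R_i$. Among the candidates for which $R_i^{\le t}$ has the fewest elements, take the least $i$ and output $P_i$. If there is no candidate, output $P_1$.

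Let $w_1,w_2,\dots$ be a positive presentation of a member $R$ of the class. Let $j$ be the least index with $R_j=R$, and take $N$ from Lemma 4.1. Every sufficiently large $t$ satisfies

- (a) $t\ge j$,
- (b) the finite set $R^{\le N}$ is included in $\{w_1,\dots,w_t\}$, and
- (c) $R_i^{\le t}\ne R^{\le t}$ for each of the finitely many $i<j$.

At such a stage, $j$ is a candidate by (a). Every candidate $i$ satisfies $R\subseteq M(P_i)$ by (b) and Lemma 4.1. All predicates occurring in $R$ belong to $O$, so $R\subseteq R_i$. Hence $R_j^{\le t}\subseteq R_i^{\le t}$, and by (c) this inclusion is proper if $i<j$. Therefore the machine outputs $P_j$ at every such stage. ∎

## 5. Conclusion

In this paper, we proved the theorem of Arimura and Shinohara directly from the definitions. Each hypothesis has one role. Linear covering ensures that small atoms are proved by small clauses. The bound $k$ makes the number of small clauses finite. The bound $m$ leaves one of $m+1$ intervals empty. The function $f$ and the number $N$ occur only in the analysis, and the machine never computes them.

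The pigeonhole step counts only the ranks of clauses. So the same proof applies to linearly covering programs of body-length at most $k$ with any number of clauses, provided that the clauses of each program have at most $m$ different ranks. The bound $k$ cannot be dropped in general, by a separate negative result, Theorem 4.9 of [AS93]. Our machine works by enumeration, and we make no claim about its efficiency.
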